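# A speed limit for asynchronous sum-weight gossip protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of sum-weight gossip is governed by the Dobrushin coefficient of a product of random matrices. We determine how fast the choice of a network can make this coefficient decay. If each message carries a fraction $\beta$ of the sender's mass, then on every $N$-node graph with bounded degree ratio, the almost sure decay rate is at most $\beta(1-\beta)+O((\log N)^{-1/2})$ per $N$ messages. The constant is optimal: the fully connected graph has rate $\beta(1-\beta)+\Theta(N^{-1/2})$. The degree condition cannot be dropped, since the star exceeds the limit.

## I. Introduction

Sum-weight gossip [2], [3] computes an average with one-way messages. Each node stores a sum and a weight, and uses their ratio as its estimate. At each step, a uniformly chosen node hands a fraction $\beta\in(0,1)$ of both quantities to a uniformly chosen neighbor. The usual choice is $\beta=1/2$.

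Picard, Fellus and Garnier [1] bound the error of this protocol by a quotient. The numerator is the Dobrushin coefficient of the product of the communication matrices, and the denominator is the smallest entry of that product. They study the denominator through the diffusion time, and note that the numerator depends on the choice of the matrices. We ask how much that choice can achieve.

Let $\gamma(\mathcal G)$ be the almost sure exponential decay rate of the Dobrushin coefficient on a graph $\mathcal G$, per $N$ messages. Let $D$ be the ratio of the largest to the smallest degree, and put
$$\bar\beta=1-\beta,\qquad \theta=\beta\bar\beta\le 1/4 .$$
Our main result is that every connected graph satisfies
$$\gamma(\mathcal G)\le\theta+\frac{C(\beta,D)}{\sqrt{\log N}} .$$
Like the Alon–Boppana theorem [9], this limits all topologies at once. For fixed $\beta$ and $D$, it implies that worst-case relative accuracy $\varepsilon$ requires at least $(4-o(1))N\log(1/\varepsilon)$ messages on average, uniformly in $\varepsilon$.

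Section II recalls what is known about $\gamma$, and Section III proves the generic bound. Section IV finds the rate of the fully connected graph, including the order of its second term. Section V shows that good expanders also reach the limit, and that the star has rate at least $1/3$ when $\beta=1/2$.

## II. Related work

We fix the notation and recall two standard facts with their proofs.

### A. The almost sure rate

Throughout, $\mathcal G$ is a connected simple undirected graph with $N\ge3$ nodes and degrees $d_i$. Set $Q_{sr}=1/d_s$ if $s$ and $r$ are neighbors, and $Q_{sr}=0$ otherwise. A message from $s$ to $r$ has matrix
$$K_{sr}=I+\beta e_s(e_r-e_s)^\top .$$
The matrices $K(1),K(2),\dots$ are independent, and each equals $K_{sr}$ with probability $Q_{sr}/N$. Put $P(n)=K(1)\cdots K(n)$. For an input $x$ with average $\bar x$, the sums and weights after $n$ messages are $\mathbf s(n)^\top=x^\top P(n)$ and $\omega(n)^\top=\mathbf 1^\top P(n)$.

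We use the standard Dobrushin coefficient
$$\mu(P)=\tfrac12\max_{i,j}\sum_k|P_{ik}-P_{jk}|.$$
The variant in [1] is within a factor $N$ of it and has the same decay rate. The number $\mu(P)$ is an operator norm of $P$ on vectors modulo constants, and also the $\ell^1$ operator norm of $P^\top$ on zero-sum vectors. By the Furstenberg–Kesten theorem [10], almost surely
$$-\frac{\gamma}{N}:=\lim_n\frac{\log\mu(P(n))}{n}=\lim_n\frac{\mathbb E\log\mu(P(n))}{n}=\inf_n\frac{\mathbb E\log\mu(P(n))}{n}.\tag{1}$$

Thus $-\gamma/N$ is the second Lyapunov exponent of $P(n)$. Bénézit et al. [3] asked for the speed of sum-weight gossip. Gerencsér and Gerencsér [4, Theorem 21] proved that this exponent is the exact rate of the estimation error for almost all non-negative initial data, but did not evaluate it.

An upper bound on $\gamma$ also has non-asymptotic consequences. Define
$$\mathrm{err}(n)=\sup_{x\ge0,\,x\ne0}\ \max_i\frac{|\mathbf s_i(n)/\omega_i(n)-\bar x|}{\bar x},\qquad n_\varepsilon=\inf\{n:\mathrm{err}(n)\le\varepsilon\}.$$

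**Proposition 1.** For all $n\ge1$ and $\varepsilon\in(0,1)$,
$$\mathbb E\log \mathrm{err}(n)\ge-\frac{\gamma n}{N},\qquad \mathbb E\,n_\varepsilon\ge\frac N\gamma\log\frac1\varepsilon .$$

*Proof.* The input $x=e_j$ gives $\sum_i|P_{ji}(n)-\omega_i(n)/N|\le\mathrm{err}(n)$. Hence $\mu(P(n))\le\mathrm{err}(n)$, and (1) gives the first claim. For the second, assume $\mathbb E n_\varepsilon<\infty$ and cut the messages into i.i.d. blocks by restarting the stopping rule $n_\varepsilon$. After $k$ blocks we have $\mu\le\varepsilon^k$. Now apply the law of large numbers and (1). ∎

### B. Mean-square bounds

For a function of a column vector, write
$$Lf(v)=\sum_{s,r}Q_{sr}\,[f(K_{sr}v)-f(v)].$$

**Proposition 2.** Let $q$ be a non-negative quadratic form that vanishes exactly on constant vectors. If $Lq\le-2\chi q$, then $\gamma\ge\chi$.

*Proof.* By independence, $\mathbb E\,q(P(n)v)\le e^{-2\chi n/N}q(v)$. By equivalence of norms, $\mu(P(n))^2$ is at most a constant times $\sum_jq(P(n)e_j)$. Apply Jensen's inequality in (1). ∎

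Second moments underlie the bounds of Iutzeler, Ciblat and Hachem [5], Gerencsér [6], and Gerencsér and Kornyik [7]. These bound the rate from below. Second moments alone cannot bound it from above, because rare schedules may dominate them. Fagnani and Zampieri [8] justify mean-square analysis in large networks by concentration over a finite horizon, which does not determine the Lyapunov exponent.

The only graph-independent upper bound we know of comes from $\det K_{sr}=\bar\beta$. It reads $\gamma\le\frac N{N-1}\log(1/\bar\beta)$, or about $0.693$ for $\beta=1/2$. We replace this value by the optimal $1/4$ when the degree ratio is bounded.

## III. Decay rate generic bound

In this section, $c,C,C_0,\dots$ are positive constants depending only on $\beta$ and $D$. Put $\pi_i=d_i/\max_j d_j\in[1/D,1]$ and $\langle u,v\rangle=\sum_i\pi_iu_iv_i$, with norm $\|\cdot\|$. Since $\pi_sQ_{sr}$ is symmetric in $(s,r)$, the operator $Q$ is self-adjoint, and
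$$\sum_{s,r}\pi_sQ_{sr}(v_r-v_s)^2=2\langle v,(I-Q)v\rangle\le4\|v\|^2.\tag{2}$$
Both $K_{sr}$ and $K_{sr}^{-1}=I-(\beta/\bar\beta)e_s(e_r-e_s)^\top$ fix $\mathbf 1$ and have norm at most $C$.

We let the matrices act on columns, in continuous time. Let $\eta$ be a Poisson process of messages $z=(t,s,r)$ with intensity $\nu=dt\otimes Q_{sr}$. Let $M(t,t')$ be the product of the matrices of the messages in $(t,t']$, with the latest on the left. The process $v(t)=M(0,t)v(0)$ has generator $L$: a message replaces $v_s$ by $\bar\beta v_s+\beta v_r$.

We first show that a non-negative vector is unlikely to shrink much faster than $e^{-\theta t}$. The tool is a product supermartingale, in the spirit of those used for branching processes [11]. For $x\ge0$, define
$$\alpha=\frac{\theta^3}2,\quad \kappa=\min\Big(1,\frac{\bar\beta}{\beta}\Big),\quad m(x)=1+\frac{\alpha x^2}{1+x},\quad g(x)=\frac{xm'(x)}{m(x)}=\frac{\alpha x^2(2+x)}{(1+x)^2m(x)} .$$

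**Proposition 3.** Let $a,b\ge0$, $a'=\bar\beta a+\beta b$ and $b'=\beta a+\bar\beta b$. Then
$$\Big(\frac{m(a)}{m(a')}\Big)^\kappa+\Big(\frac{m(b)}{m(b')}\Big)^\kappa-2\le\kappa\theta\,(g(a)+g(b)).\tag{3}$$

*Proof.* By symmetry, assume $a\ge b$. Set
$$\tilde a=\bar\beta m(a)+\beta m(b),\quad \tilde b=\beta m(a)+\bar\beta m(b),\quad X=\frac{m(a)}{\tilde a}\ge1,\quad Y=\frac{m(b)}{\tilde b}\le1 .$$

We first claim that $X^\kappa+Y^\kappa\le2$. With $z=m(b)/m(a)\in(0,1]$, we have $X=(\bar\beta+\beta z)^{-1}$ and $Y=(\bar\beta+\beta/z)^{-1}$. Therefore
$$\frac{d\log(Y/X)}{d\log z}=1+\frac{(2\beta-1)z}{z+\theta(1-z)^2}\le\max(1,2\beta)=\frac2{1+\kappa}.$$
Integrating from $z$ to $1$ gives $(Y/X)^{1+\kappa}\ge z^2$. Hence
$$\frac{d}{dz}(X^\kappa+Y^\kappa)=\kappa\beta\,(z^{-2}Y^{1+\kappa}-X^{1+\kappa})\ge0 .$$
The value at $z=1$ is $2$, which proves the claim.

Next, $m(x)=1+\alpha(x-1)+\alpha/(1+x)$ and $a'b'-ab=\theta(a-b)^2$. It follows that
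$$0\le\tilde a-m(a')=\frac{\alpha\theta(a-b)^2}{(1+a)(1+b)(1+a')}\le\frac{\alpha\theta a^2}{(1+a)(1+\bar\beta a)} .$$
The same bounds hold for $\tilde b-m(b')$, with $1+\beta a$ in place of $1+\bar\beta a$.

Let $R=m(a)/m(\theta a)$. Since $a',b'\ge\theta a$, both $m(a')$ and $m(b')$ are at least $m(a)/R$. Also $X^\kappa,Y^\kappa\le R$. Bernoulli's inequality gives
$$\Big(\frac{m(a)}{m(a')}\Big)^\kappa=X^\kappa\Big(1+\frac{\tilde a-m(a')}{m(a')}\Big)^\kappa\le X^\kappa+\kappa R^2\,\frac{\tilde a-m(a')}{m(a)} .$$
Likewise, the second term of (3) is at most $Y^\kappa+\kappa R^2(\tilde b-m(b'))/m(a)$. So the left side of (3) is at most
$$\kappa R^2\,\frac{\alpha\theta a^2}{(1+a)m(a)}\cdot\frac{2+a}{1+a+\theta a^2}=\kappa\theta g(a)\,\frac{R^2}{1+\theta a^2/(1+a)} .$$
Finally, $R\le m(a)$ and $R\le\theta^{-2}$, so $R^2-1\le2\theta^{-2}(m(a)-1)=\theta a^2/(1+a)$. ∎

**Proposition 4.** For every node $s$, every $t\ge0$ and every $\varepsilon>0$,
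$$\Pr\big[\|M(0,t)e_s\|\le\varepsilon e^{-\theta t}\big]\le C\varepsilon^c .$$

*Proof.* Let $x(t)=\varepsilon^{-1}e^{\theta t}M(0,t)e_s\ge0$ and $F_t=\prod_im(x_i(t))^{-\kappa\pi_i}$. The drift of $F_t$, divided by $F_t$, equals
$$\sum_{i,j}Q_{ij}\Big[\Big(\frac{m(x_i)}{m(\bar\beta x_i+\beta x_j)}\Big)^{\kappa\pi_i}-1-\kappa\theta\pi_ig(x_i)\Big].$$
Apply $u^{\pi_i}-1\le\pi_i(u-1)$ and pair $(i,j)$ with $(j,i)$. By Proposition 3, the sum is non-positive. Since $m(x)\ge\max(1,\alpha x)$, we get
$$\mathbb EF_t\le F_0\le(\varepsilon/\alpha)^{\kappa/D}.$$
On the event $\|x(t)\|\le1$, we have $F_t\ge e^{-1}$, because $\log m(x)\le x^2$. Markov's inequality concludes the proof. ∎

Non-negative vectors are not enough, since $\gamma$ describes what remains after the consensus value is subtracted. For signed vectors, we start with a bound in the mean.

**Proposition 5.** Let $h(x)=\max(\beta,\,1+\bar\beta x/\beta)$, $A=h(Q)$ and $q(v)=\langle v,Av\rangle$. Then
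$$\beta\|v\|^2\le q(v)\le\|v\|^2/\beta\qquad\text{and}\qquad Lq\ge-2\theta q .$$

*Proof.* The first claim holds because the spectrum of $Q$ lies in $[-1,1]$. Next,
$$q(K_{sr}v)-q(v)=2\beta\pi_s(Av)_s(v_r-v_s)+\beta^2q(e_s)(v_r-v_s)^2.\tag{4}$$
Since $h(x)\ge1+\bar\beta x/\beta$ and $Q_{ss}=0$, we have $q(e_s)\ge\pi_s$. By (2),
$$Lq(v)\ge2\beta\langle v,(I-Q)(\beta I-A)v\rangle.\tag{5}$$
It therefore suffices to check that $\beta(1-x)+(x-\beta)h(x)\ge0$. On the two branches of $h$, this expression equals $\theta$ and $\bar\beta x^2/\beta$. ∎

The next step turns this into a bound with high probability. If few messages can change $v$ noticeably, then $q$ follows its drift. If many can, then inserting any one of them perturbs the final vector by a vector of constant sign, which is large by Proposition 4. The final vector is then unlikely to be close to zero. This last argument adapts the classical bound $\sqrt k$ on the total influence of a monotone function of $k$ bits [12].

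**Proposition 6.** For all $T\ge1$, $k\ge1$ and $\|v(0)\|=1$,
$$\Pr\big[\|v(T)\|\le T^{-1/2}e^{-\theta T-C_1k}\big]\le C/\sqrt k .$$

*Proof. Step 1: few large messages.* With $q$ from Proposition 5, put
$$\xi_{sr}=\frac{q(K_{sr}v)}{q(v)}-1,\qquad\delta_{sr}=\frac{|v_r-v_s|}{\|v\|},\qquad b_{sr}=\delta_{sr}+\frac{|(Av)_s|}{\|v\|}.$$
By (4) and (2), $|\xi_{sr}|\le C\delta_{sr}b_{sr}$ and $\sum Q_{sr}b_{sr}^2\le C$. Moreover $c\le1+\xi_{sr}\le C$, so $\log(1+\xi)\ge\xi-C\xi^2$ and $\log^2(1+\xi)\le C\xi^2$. Dynkin's formula and Proposition 5 give
$$\log\frac{q(v(t))}{q(v(0))}\ge-2\theta t+Z_t-CW_t,\qquad W_t=\int_0^t\sum_{s,r}Q_{sr}\,\xi_{sr}(v(u))^2\,du,\tag{6}$$
where $Z$ is a martingale starting at $0$ with predictable variation at most $CW_t$.

Call $(t,s,r)$ *large* if $\delta_{sr}(v(t-))\ge T^{-1/2}$. Let $\Lambda_t$ be the $\nu$-measure of the large triples up to time $t$, and let $\tau=\min(T,\inf\{t:\Lambda_t\ge k\})$.

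The triples that are not large contribute at most $C/T$ to the integrand of $W$. Hence $W_\tau\le C(1+\Lambda_\tau)\le Ck$. Doob's inequality gives $\Pr[\inf_{t\le\tau}Z_t\le-k]\le C/k$. By (6), for a suitable $C_0$, the event
$$\mathcal A=\{\|v(t)\|\ge e^{-\theta t-C_0k}\text{ for all }t\le\tau\}$$
has probability at least $1-C/k$.

*Step 2: many large messages.* Put
$$\rho=\tfrac13T^{-1/2}e^{-\theta T-(C_0+1)k},\qquad \mathcal B=\{\|v(T)\|\le\rho\}.$$
For $z=(t,s,r)$, let $H(z)$ be the sign of $v_r(t-)-v_s(t-)$ if $t\le\tau$, $z$ is large and $\|v(t-)\|\ge e^{-\theta t-C_0k}$. Otherwise let $H(z)=0$. Then $H$ is predictable and $\int|H|\,d\nu\le k$. On $\mathcal A\cap\mathcal B$ we must have $\tau<T$, so $\int|H|\,d\nu=k$ there.

Let $u^\pm$ denote the positive and negative parts of a vector $u$. The function
$$f(u)=\mathbb 1\{\|u^+\|>\rho\}-\mathbb 1\{\|u^-\|>\rho\}$$
is non-decreasing in each coordinate. Adding a message $z=(t,s,r)$ with $t\le T$ to $\eta$ changes $v(T)$ into
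$$v^z(T)=v(T)+\beta\,(v_r(t-)-v_s(t-))\,M(t,T)e_s.\tag{7}$$
Because $M(t,T)e_s\ge0$, the quantity
$$\Delta(z)=H(z)\,[f(v^z(T))-f(v(T))]$$
is non-negative.

Call $z$ *good* if $\|M(t,T)e_s\|\ge\beta^{-1}e^{-k-\theta(T-t)}$. If $z$ is good and $H(z)\ne0$, the increment in (7) has constant sign and norm at least $3\rho$. On $\mathcal B$ we then have $f(v(T))=0$ and $f(v^z(T))=H(z)$, so $\Delta(z)=1$.

For fixed $z$, the matrix $M(t,T)$ is independent of $H(z)$. By Proposition 4, $z$ fails to be good with probability at most $Ce^{-ck}$. Therefore
$$\mathbb E\int\Delta\,d\nu\ge k\Pr[\mathcal A\cap\mathcal B]-Cke^{-ck}.\tag{8}$$

For an upper bound we use the Mecke formula [13, Theorem 4.1], which states that
$$\mathbb E\int G(\eta\cup\{z\},z)\,\nu(dz)=\mathbb E\sum_{z\in\eta}G(\eta,z)$$
for integrable $G$. Inserting $z$ does not change $H(z)$, so
$$\mathbb E\int\Delta\,d\nu=\mathbb E\Big[f(v(T))\int H\,d(\eta-\nu)\Big]\le\Big(\mathbb E\int H^2d\nu\Big)^{1/2}\le\sqrt k .$$
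Here we used $|f|\le1$ and the isometry for compensated Poisson integrals. With (8), this gives $\Pr[\mathcal A\cap\mathcal B]\le C/\sqrt k$. Add the probability that $\mathcal A$ fails and take $C_1=C_0+3$. ∎

It remains to subtract the consensus value. This is the only place where the size of the network matters.

**Theorem 1.** Every connected graph with $N\ge 3$ nodes and degree ratio at most $D$ satisfies
$$\gamma(\mathcal G)\le\beta(1-\beta)+\frac{C(\beta,D)}{\sqrt{\log N}} .$$

*Proof.* Let $|v|_*=\min_{a\in\mathbb R}\|v-a\mathbf 1\|$ and $S(v)=\langle v,\mathbf 1\rangle$. Then
$$|v|_*^2\ge\|v\|^2-DS(v)^2/N .$$
Take $T=\log N$, and any $v(0)$ with $S(v(0))=0$ and $\|v(0)\|=1$. Set $Y=-\log|v(T)|_*-\theta T$. We show that $\mathbb EY\le C\sqrt T$.

Write $\mathcal D(v)$ for the left side of (2). Direct computation gives $LS=0$, $L(S^2)\le\beta^2\mathcal D$ and $L\|v\|^2=-\theta\mathcal D$. Hence $S^2+(\beta/\bar\beta)\|v\|^2$ is a supermartingale, and $\mathbb E\,S(v(T))^2\le C$.

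For $1\le k\le T/(8C_1)$, the threshold $\rho_k=T^{-1/2}e^{-\theta T-C_1k}$ satisfies $\rho_k^2\ge N^{-3/4}/T$. Thus
$$\Pr[DS(v(T))^2/N\ge\rho_k^2/2]\le CTN^{-1/4}\le C/\sqrt k .$$
Combining this with Proposition 6 gives, for $C_1\le u\le T/8$,
$$\Pr[Y>\tfrac12\log(2T)+u]\le C/\sqrt u.\tag{9}$$

We also need a crude bound for larger values. The jumps $\ell_{sr}=\log(|K_{sr}v|_*/|v|_*)$ are bounded by $C$, and are unchanged when $v$ is rescaled or shifted by a constant. If $S(v)=0$ and $\|v\|=1$, then
$$|K_{sr}v|_*^2-1=2\beta\pi_sv_s(v_r-v_s)+\beta^2|e_s|_*^2(v_r-v_s)^2 ,$$
so $|\ell_{sr}|\le C(v_s^2+v_r^2)$. Consequently $\sum Q_{sr}(|\ell_{sr}|+\ell_{sr}^2)\le C$ for every non-constant $v$. By Dynkin's formula, $Y$ is at most $C_2T$ plus a centered variable of variance at most $CT$. Hence
$$\mathbb E(Y-C_2T)^+\le C\sqrt T .$$
After enlarging $C$, monotonicity extends (9) to all $0<u\le C_2T$. Integrating it yields $\mathbb EY\le C\sqrt T$.

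The dynamics commutes with rescaling and with adding constants. The Markov property therefore gives
$$\mathbb E\log|v(jT)|_*\ge-j(\theta T+C\sqrt T)\qquad\text{for all }j\ge1 .$$
On the other hand, $|v(t)|_*$ is at most $\mu(M(0,t))$ times a factor independent of $t$. The matrix $M(0,t)$ has the law of $P(n)$ for an independent Poisson variable $n$ of mean $Nt$. By (1), $\mathbb E\log\mu(M(0,t))=-\gamma t+o(t)$. Letting $j\to\infty$ gives $\gamma\le\theta+C/\sqrt T$. ∎

Proposition 1 converts this into a number of messages.

**Corollary 1.** Under the same assumptions, for every $\varepsilon\in(0,1)$,
$$\mathbb E\,n_\varepsilon\ge\frac{N\log(1/\varepsilon)}{\beta(1-\beta)+C(\beta,D)/\sqrt{\log N}} .$$

## IV. Sharp rate for fully connected graphs

In this section $\mathcal G$ is fully connected, the norm is Euclidean, and constants depend only on $\beta$. We follow a zero-sum vector $y$ under the transposed matrices. A message maps $(y_s,y_r)$ to $(\bar\beta y_s,\,y_r+\beta y_s)$. Write
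$$\Sigma'=\frac1{N-1}\sum_{s\ne r},\qquad \mathcal Lf(y)=\Sigma'\,[f(K_{sr}^\top y)-f(y)].$$
One finds
$$\mathcal L\|y\|^2=-2\Big(\theta+\frac\beta{N-1}\Big)\|y\|^2,\tag{10}$$
so the mean-square rate is $\theta+O(1/N)$. The almost sure rate turns out to have a much larger correction.

For the upper bound we use $\phi(x)=(1+|x|)e^{-|x|}$. This function is known as the Fourier transform of the self-similar profile of the one-dimensional inelastic Maxwell gas [14]. It satisfies
$$\phi(\beta x)\phi(\bar\beta x)=\phi(x)-\theta x\phi'(x).\tag{11}$$

**Proposition 7.** $\gamma\le\theta+C/\sqrt N$.

*Proof.* Let $F(x)=\prod_i\phi(x_i)$. The map $u\mapsto-\log\phi(\sqrt u)$ vanishes at $0$ and has derivative $1/(2+2\sqrt u)$. It is therefore subadditive and at most $u/2$. In any dimension, this gives
$$e^{-\|x\|^2/2}\le F(x)\le\phi(\|x\|)\le2e^{-\|x\|/2}.\tag{12}$$
Define
$$J(a,b)=\phi(\bar\beta a)\,[\phi(b+\beta a)-\phi(b)\phi(\beta a)]+\beta ab\,\phi(a)\phi(b).$$
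For a zero-sum vector $x$, identity (11) gives
$$\mathcal LF(x)=-\theta\,x\cdot\nabla F(x)+\frac{\beta\|x\|^2}{N-1}F(x)+\Sigma'\,J(x_s,x_r)\prod_{i\ne s,r}\phi(x_i).\tag{13}$$
We claim that
$$|J(a,b)|\le C|ab|(|a|+|b|)\,e^{-c(|a|+|b|)}.\tag{14}$$
The function $J$ vanishes on both axes. Since $\phi''(x)=(|x|-1)e^{-|x|}$ is Lipschitz, $\partial_a\partial_bJ$ is locally Lipschitz. Its value at the origin is $\beta\phi''(0)+\beta=0$. Integrating over a rectangle proves (14) when $|a|+|b|\le1$.

Otherwise, use $|\nabla J|\le Ce^{-c(|a|+|b|)}$ and integrate from the nearer axis. This gives $|J|\le C\min(|a|,|b|)e^{-c\max(|a|,|b|)}$, which implies (14).

Now let $\|y\|=1$, so that $\sum_i|y_i|\le\sqrt N$. For $k>0$, (12)–(14) yield
$$\mathcal LF(ky)\le-\theta k\frac d{dk}F(ky)+\frac C{\sqrt N}(k^2+k^3)e^{-ck}.\tag{15}$$
Consider
$$V(y)=\int_0^\infty\big(e^{-k}-F(ky)\big)\frac{dk}k .$$
By Frullani's integral, $V(ay)=V(y)+\log a$ for $a>0$. By (12), $V(y)-\log\|y\|$ is bounded. Integrating (15) against $dk/k$ shows that $\mathcal LV\ge-\theta-C/\sqrt N$ on all non-zero zero-sum vectors. Thus
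$$\mathbb E\log\|P(n)^\top y\|\ge-\frac nN\Big(\theta+\frac C{\sqrt N}\Big)-C,$$
and (1) concludes the proof. ∎

For the lower bound we compare the moments of orders $2$, $5/2$ and $3$. The relevant rates $\psi(p)=1-\beta^p-\bar\beta^p$ also appear in kinetic theory [15].

**Proposition 8.** $\gamma\ge\theta+c/\sqrt N$.

*Proof.* We use a theorem of Furstenberg and Kifer [16]. For i.i.d. invertible matrices taking finitely many values, the top Lyapunov exponent is the maximum, over stationary measures on projective space, of the mean one-step increment of the log-norm. Hence some stationary law $\sigma$ on zero-sum directions satisfies $-\gamma=\int\mathcal L\log\|y\|\,d\sigma$. We represent directions by unit vectors and denote $\sigma$-averages by a bar.

Put
$$\xi_{sr}=\|K_{sr}^\top y\|^2-1=2\beta y_s(y_r-\bar\beta y_s),\qquad W=\Sigma'\xi_{sr}^2 .$$
Jensen's inequality in $r$ gives
$$W\ge4\theta^2\sum_iy_i^4\ge4\theta^2/N.\tag{16}$$
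The $\xi_{sr}$ are bounded, so $\log(1+\xi)\le\xi-c\xi^2$. By (10), $\gamma\ge\theta+c\overline W$. It remains to show that $\overline W\ge c/\sqrt N$, and we may assume $\overline W\le1/\sqrt N$.

For $p\in\{5/2,3\}$, define
$$U_p=\frac{\sum_i|y_i|^p}{\|y\|^p},\qquad G_p(a,b)=|a+b|^p-|a|^p-|b|^p,\qquad S_p=\Sigma'G_p(\beta y_s,y_r).$$
A message changes $U_p$ into $(U_p+\zeta_{sr})(1+\xi_{sr})^{-p/2}$, where
$$\zeta_{sr}=-\psi(p)|y_s|^p+G_p(\beta y_s,y_r).$$
We have $|\zeta_{sr}|\le C|y_s|(|y_s|+|y_r|)$, so $\Sigma'\zeta_{sr}^2\le CW$ by (16). Also $U_p\le1$ and $1+\xi_{sr}\ge c$. A first-order expansion, with (10) and (16), gives
$$\mathcal LU_p=(p\theta-\psi(p))U_p+S_p+O(W).$$
By stationarity,
$$\overline S_p=(\psi(p)-p\theta)\,\overline U_p+O(\overline W).\tag{17}$$
The function $\psi(p)-p\theta$ is strictly concave and vanishes at $p=2$ and $p=3$. It is therefore positive at $5/2$.

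Take $p=5/2$. Then $|G_p(a,b)|\le C(|a|^{3/2}|b|+|a||b|^{3/2})$, so Hölder's inequality gives $S_p\le CN^{-1/4}$. By (17), $\overline U_{5/2}\le CN^{-1/4}$. With $\sigma$-probability at least $1/2$, the vector $z=\sqrt N\,y$ therefore satisfies
$$\sum_i z_i=0,\qquad\frac1N\sum_i z_i^2=1,\qquad\frac1N\sum_i|z_i|^{5/2}\le C .$$
For such $z$, Hölder's inequality gives $\frac1N\sum z_i^+=\frac1N\sum z_i^-\ge c$. By the Paley–Zygmund inequality, $y$ then has at least $cN$ coordinates above $c/\sqrt N$ and at least $cN$ coordinates below $-c/\sqrt N$.

Now take $p=3$ and write $G_3(a,b)=3ab(|a|+|b|)+\Gamma(a,b)$. If $ab\ge0$, then $\Gamma=0$. If $ab<0$ and $u\ge w$ are the two absolute values, then $\Gamma=6uw^2-2w^3\ge4w^3$.

Since $y$ has zero sum, the term $3ab(|a|+|b|)$ sums to zero over all pairs $(s,r)$, including the diagonal. It thus contributes $O(1/N)$ to $S_3$. The term $\Gamma$ is non-negative, and contributes at least $c/\sqrt N$ on the event above. By (17),
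$$C\overline W\ge\overline S_3\ge c/\sqrt N-C/N .$$
By (16), the last term can be absorbed into the left side. ∎

Together, the two propositions give the following result.

**Theorem 2.** For the fully connected graph on $N\ge3$ nodes,
$$\frac{c(\beta)}{\sqrt N}\le\gamma-\beta(1-\beta)\le\frac{C(\beta)}{\sqrt N}.$$

The constant $\beta(1-\beta)$ in Theorem 1 is therefore optimal, and its error term cannot be $o(N^{-1/2})$. On this graph, the mean-square rate is correct to first order but has the wrong second order.

## V. Case of expanders and stars

Far fewer edges suffice to reach the limit.

**Proposition 9.** Let $\mathcal G$ be $d$-regular, and let $\lambda_2$ be the second largest eigenvalue of $Q$. Then
$$\gamma\ge\beta\big(1-\max(\beta,\lambda_2)-d^{-1/2}\big).$$

*Proof.* Let $b=\max(\beta,\lambda_2)+d^{-1/2}$. We may assume $b<1$. Put $A=h(Q)$ and $q(v)=\langle v,Av\rangle$, where now
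$$h(x)=\frac{\beta(1-x)}{b-x}=\frac\beta b+\frac{\beta(1-b)}{b^2}\Big(x+\frac{x^2}{b-x}\Big).$$
Since $h(1)=0$ and $h>0$ on $[-1,\lambda_2]$, the form $q$ is non-negative and vanishes exactly on constants.

The spectral measure of $e_s$, restricted to $[-1,\lambda_2]$, has mass at most $1$, first moment $-1/N$ and second moment at most $1/d$. On this interval $b-x\ge d^{-1/2}$. Hence $q(e_s)\le(\beta+d^{-1/2})/b\le1$.

By (4), inequality (5) now holds in the reverse direction. Since $(1-x)(\beta-h(x))=-(1-b)h(x)$, it reads $Lq\le-2\beta(1-b)q$. Apply Proposition 2. ∎

Combining this with Theorem 1 identifies the limiting rate.

**Corollary 2.** Along any sequence of regular graphs with $d\to\infty$ and $\lambda_2\le\beta$, we have $\gamma\to\beta(1-\beta)$.

For $\beta=1/2$ and large degree, raising the spectral gap above $1/2$ thus brings no gain in the limiting rate. A highly irregular graph, however, can do better.

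**Proposition 10.** For $\beta=1/2$, the star on $N\ge3$ nodes has $\gamma\ge1/3$.

*Proof.* Let $0$ be the center, and put $u_i=v_i-v_0$ for the $N-1$ leaves. Let $S$ be the average of the $u_i^2$ and $B$ the square of the average of the $u_i$, so that $B\le S$. A message from leaf $i$ halves $u_i$. A message from the center to $i$ subtracts $u_i/2$ from every $u_j$. Summing these contributions gives
$$LS=-\tfrac12S-B,\qquad LB=-2B+\tfrac14\Big(1+\frac1{N-1}\Big)S .$$
The form $q=S-\frac23B\ge S/3$ vanishes exactly on constants, and
$$Lq\le-\tfrac23S+\tfrac13B\le-\tfrac23q .$$
Apply Proposition 2. ∎

The constant in Theorem 1 must therefore depend on $D$. The star also separates the two quantities considered in [1]. A given leaf receives a message with probability $1/(N(N-1))$ per step, so the mean diffusion time is of order $N^2\log N$ by coupon collecting. The fully connected graph diffuses in order $N\log N$ messages. Yet for large $N$, the star has the strictly larger asymptotic rate.

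## VI. Conclusion

Among $N$-node graphs with bounded degree ratio, the best almost sure decay rate of the Dobrushin coefficient tends to $\beta(1-\beta)$ per $N$ messages. Fully connected graphs and good expanders of growing degree attain this limit, and $\beta=1/2$ maximizes it. This settles, to first order, how far the decay rate of the numerator in the error bound of [1] can be improved on such networks.

Two questions remain open. The optimal error term in Theorem 1 lies between the orders $N^{-1/2}$ and $(\log N)^{-1/2}$. We also do not know whether the limit persists for all graphs in which every node meets a vanishing fraction of the edges.
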